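\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thmit}{Theorem}[section]
\newtheorem{lemit}[thmit]{Lemma}
\newtheorem{corit}[thmit]{Corollary}
\newtheorem{defit}[thmit]{Definition}
\newtheorem{exit}[thmit]{Example}
\newenvironment{theorem}[1]{\begin{thmit}[#1]\rm}{\end{thmit}}
\newenvironment{lemma}[1]{\begin{lemit}[#1]\rm}{\end{lemit}}
\newenvironment{corollary}[1]{\begin{corit}[#1]\rm}{\end{corit}}
\newenvironment{df}[1]{\begin{defit}[#1]\rm}{\end{defit}}
\newenvironment{example}{\begin{exit}\rm}{\end{exit}}
\newenvironment{proof}{\par\noindent PROOF.\ \ }{\hfill$\Box$\par\medskip}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\oll}{\overline{L}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\wf}{\models_{\mathrm{wf}}}
\newcommand{\true}{\mathbf{true}}
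\newcommand{\false}{\mathbf{false}}

\begin{document}

\title{Complete Reasoning with Hybrid Rules\\ beyond Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid programs combine normal rules, under the well-founded semantics, with an
external first-order theory. Drabent and Ma\l uszy\'nski gave them a
goal-driven operational semantics and proved it complete for safe programs and
goals over a finite Herbrand universe.

We extend that semantics by one rule, which restarts an earlier goal. The
extension is sound and complete for all hybrid programs over countable
alphabets, with arbitrary function symbols, external theories, goals and
selection rules. Unsafe rules are first guarded in the standard way. Answers
remain finite first-order constraints. As in the original semantics, trees may
be infinite and their ranks are countable ordinals.

We also study the semantics without restarts. It is proved complete for two
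classes of programs, each containing the finite-universe case, under a
condition on the selection rule which is vacuous in that case. For a
recursively enumerable theory with finitely many function symbols, it is
complete in this sense for all finite safe programs if and only if every
constraint has finitely many inequivalent ground instances.
\end{abstract}

\section{Introduction}

This paper deals with completeness of goal-driven query answering for the
hybrid programs of Drabent and Ma\l uszy\'nski \cite{DM09}. A hybrid program
$(P,\T)$ consists of a first-order theory $\T$ and of normal rules $P$ whose
bodies may contain formulae of the language of $\T$, called constraints. Each
model of $\T$ turns $P$ into an ordinary normal program. A goal holds when it
is true in the well-founded models of all these programs.

One aim of \cite{DM09} is to admit function symbols, and thus data structures,
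in such rules. Its operational semantics, based on t-trees and tu-trees, is
sound for safe programs with function symbols. Its completeness theorem
\cite[Section 4.4]{DM09}, however, assumes that the Herbrand universe is finite
and that the program and the goal are safe. The authors point out that the
semantics is incomplete in general, and attribute this to the use of finite
constraints as answers. We know of no later completeness theorem for these
programs which covers function symbols.

We show that finite constraints suffice. What is missing is a form of reasoning
by cases. A goal may hold in different models of $\T$ for different reasons,
while no constraint separates one reason from another. To handle this we let a
tree remember the goals which are being proved, and return to one of them in
order to discard a branch. We call this a \emph{restart}. It is an adaptation
of the restart rules known from classical proof search \cite{Gab85,Lov91}.

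The main result (Theorem \ref{th:complete} and Corollary \ref{cor:all}) is that
with restarts the semantics is sound and complete for every hybrid program over
countable alphabets, and for every selection rule. Unsafe rules are guarded
beforehand, which does not change their meaning. The result goes beyond ground
instances of goals: \emph{every} constraint which is a correct negative answer
for a safe goal is derived. Like SLS-resolution, the semantics is in general
not effective. This is unavoidable, since even the false atoms of a definite
program need not be recursively enumerable.

Two further results concern the semantics of \cite{DM09} as it stands.
Theorem \ref{th:basic} extends its completeness theorem to two classes of
programs over infinite universes, for selection rules which postpone negative
literals with infinitely many instances. Theorem \ref{th:dichotomy} determines,
among recursively enumerable theories with finitely many function symbols,
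exactly those for which finite safe programs never need a restart.

Section \ref{sec:prel} recalls hybrid programs and illustrates the difficulty.
Section \ref{sec:restart} introduces restarts, proves soundness and
completeness, and shows that the ranks cannot be bounded.
Section \ref{sec:basic} treats the semantics without restarts. A discussion of
related work and the conclusions follow. Four technical lemmas are proved in
the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{External theories and constraints}

We work in the setting of \cite[Section 4.1]{DM09}. All alphabets are
countable. The rules and the external theory $\T$ share a set $\F$ of function
symbols, which contains a constant, and they have disjoint predicate symbols.
The theory includes Clark's equality theory CET. Besides the equality axioms we
use only the freeness axioms $f(\ol x)=f(\ol y)\to\ol x=\ol y$ and
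$f(\ol x)\neq g(\ol y)$ for distinct $f,g$. By a {\bf model} we mean an
arbitrary first-order model of $\T$, with $=$ interpreted as identity.

The {\bf constraints} are a set of formulae which contains the equalities,
$\true$ and $\false$, and is closed under $\land,\lor,\neg,\exists$. Up to
equivalence it is then closed under substitution of ground terms. A
{\bf solution} of a constraint $C$ is a pair $(M,v)$ of a model and a valuation
satisfying $C$. Satisfiability, implication and equivalence are always meant
relative to $\T$. For a set $V$ of variables, $C|_V$ is $C$ with its free
variables outside $V$ existentially quantified. The compactness theorem will
mostly be used in the following form.
\begin{quote}
If each solution of $C$ satisfies some member of a family of constraints, then
$C$ implies the disjunction of finitely many members.
\end{quote}

An element of a model is {\bf named} if it is the value of a ground term. By
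freeness the term is unique, and if the value of a term $t$ is named then so
are the values of the variables of $t$.

A {\bf body} is a finite sequence of rule literals, read as a conjunction. An
atom is identified with the body consisting of it. For bodies $H,H'$ the
constraint $H\doteq H'$ equates their corresponding arguments; it is $\false$
if they differ in length, signs or predicate symbols. If $H'$ is ground and
$(M,v)$ satisfies $H\doteq H'$, we say that $H$ {\bf denotes} $H'$.

\subsection{Hybrid programs and the well-founded semantics}\label{sec:wfs}

A {\bf hybrid rule} has the form $A\gets C,\oll$ and a {\bf goal} the form
$C,\oll$, where $A$ is a rule atom, $C$ a constraint and $\oll$ a body. In a
{\bf hybrid program} $(P,\T)$ the set $P$ of rules is finite or countable. For
a model $M$, the normal program $P/M$ consists of the ground instances of the
rules of $P$ whose constraints hold in $M$, with the constraints erased. Let
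$W_M$ be its well-founded model \cite{VRS91}.

A ground body $H$ is {\bf true in} $M$ if all its literals are in $W_M$, and
{\bf false in} $M$ if the complement of one of them is in $W_M$. We write
$(P,\T)\wf H$ if $H$ is true in all models, and $(P,\T)\wf\neg H$ if it is
false in all models.

It is convenient to describe $W_M$ by unfolding all positive literals, as in
\cite{DK89,Ros92}. A {\bf derivation} of a ground body $H$ is a finite forest
of ground literals whose roots are the literals of $H$. Negative literals are
leaves. Each positive node $B$ is assigned a ground instance of a rule of $P$
with head $B$, and the rule literals of that instance are its children. The
{\bf condition} of the derivation is the conjunction of the constraints of the
assigned instances. Its {\bf residue} is the finite set of atoms $B$ such that
$\neg B$ is a leaf. An $M$-{\bf residue} of $H$ is the residue of a derivation
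of $H$ whose condition holds in $M$. There are countably many derivations
altogether.

The stages $W^\alpha_M$ start with $W^0_M=\emptyset$, are unions at limit
ordinals, and satisfy
\begin{align}
B\in W_M^{\alpha+1} &\iff \neg N\subseteq W^\alpha_M
   \text{ for some $M$-residue $N$ of $B$,}\label{eq:t}\\
\neg B\in W_M^{\alpha+1} &\iff N\cap W^\alpha_M\neq\emptyset
   \text{ for each $M$-residue $N$ of $B$.}\label{eq:f}
\end{align}
Here $\neg N=\{\neg B'\mid B'\in N\}$. These are the iterates
$\Psi^\alpha_{P/M}(\emptyset)$ of \cite[Section 2.1]{DM09}, with membership in
a least Herbrand model expressed by proof trees. They increase, and reach $W_M$
at a countable ordinal.

Call a ground body $H$ {\bf $\alpha$-true} ({\bf $\alpha$-false}) in $M$ if the
right-hand side of (\ref{eq:t}) (of (\ref{eq:f})) holds with $H$ in place of
$B$. An $M$-residue of $H$ is a union of $M$-residues of its literals, one for
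each literal, and the only residue of $\neg B$ is $\{B\}$. So $H$ is
$\alpha$-true iff all its literals are, and $\alpha$-false iff one of them is.
Hence $H$ is true (false) iff it is $\alpha$-true ($\alpha$-false) for some
$\alpha$, and
\begin{equation}\label{eq:res}
\begin{array}{l}
H\text{ is true in }M\iff
  \text{some $M$-residue of $H$ has only false members,}\\
H\text{ is false in }M\iff
  \text{each $M$-residue of $H$ has a true member.}
\end{array}
\end{equation}

\subsection{Safeness}\label{sec:safe}

Following \cite{DM09}, a rule or goal with constraint $C$ is {\bf safe} if for
each of its free variables $x$ the constraint $C$ implies an equality $x=t$,
where $t$ is a ground term or a variable of a positive literal of the body.

Any program can be made safe by the usual domain predicate. Take a new rule
predicate $h$, and write $h(\ol x)$ for $h(x_1),\ldots,h(x_n)$. The
{\bf guarded program} $P^h$ is obtained by adding $h(\ol x)$ to the body of
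each rule with free variables $\ol x$, and adding a rule
$h(f(\ol y))\gets h(\ol y)$ for each $f\in\F$. It is safe, and it is finite if
$P$ and $\F$ are. Each ground atom $h(t)$ has exactly one derivation, with a
valid condition and an empty residue. So guarding preserves the $M$-residues,
and therefore the truth values, of all bodies not involving $h$.

\subsection{An introductory example}

\begin{example}\label{ex:intro}
Let $\F=\{0,s\}$, let $\T$ be CET, and let $E$ be a unary constraint predicate.
We write $n$ for $s^n(0)$. Consider the safe, stratified program
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
q\gets b & b\gets E(x),\nat(x) & \nat(0)\\
q\gets\neg b & & \nat(s(x))\gets\nat(x)
\end{array}
\]
In each model $b$ is true or false, so $(P,\T)\wf q$. The semantics of
\cite{DM09} looks for finitely many constraints, each sufficient for $b$ or
sufficient for $\neg b$, whose disjunction is valid. For $b$ it finds
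$E(0),E(1),\ldots\,$. A constraint sufficient for $\neg b$ implies all the
$\neg E(n)$. Any finite disjunction of these constraints fails in a model where
$E$ holds of just one, large enough, numeral. So $q$ is not derived.

One can argue differently. While proving $q$ by its second rule we try to
refute $b$. The $n$-th way for $b$ to succeed requires $E(n)$. But under $E(n)$
we can go back and prove $q$ by its first rule, so this way of succeeding may
be disregarded. As all of them may be disregarded, $q$ follows.
\end{example}

\section{Reasoning with restarts}\label{sec:restart}

\subsection{Operational semantics}

A t-tree looks for conditions under which its root is true. A tu-tree surveys
the ways in which its root might be true or undefined, and yields conditions
under which it is false. We equip both with a {\bf history}, which is a finite
set of bodies, not necessarily ground. Informally, a proof of any member of the
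history would finish the job, so the tree may assume that none of them is true.

\begin{df}{Operational semantics}\label{def:op}
Let $k$ be a countable ordinal, $G=C_0,\oll$ a goal and $\Gamma$ a history. Let
$V$ be the set of free variables of $G$ and $\Gamma$; they are called
{\bf global}. A {\bf t-tree} ({\bf tu-tree}) of rank $k$ for $G$ under $\Gamma$
is a tree of goals with root $G$ which satisfies conditions 1--3 below. A node
without rule literals is a {\bf successful} leaf. In every other node one rule
literal is selected.

For a node $\nu$, let $C_\nu$ be its constraint. Let $\Neg(\nu)$ be the set of
atoms $A$ such that $\neg A$ is selected in $\nu$ or in an ancestor of $\nu$.
Put
\[
\Gamma_\nu=\Gamma\cup\{\oll\}\ \text{ in a t-tree},\qquad
\Gamma_\nu=\Gamma\cup\Neg(\nu)\ \text{ in a tu-tree}.
\]
A tree is {\bf subsidiary} at $\nu$ if its rank is less than $k$ and its
history is a subset of $\Gamma_\nu$.

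\begin{enumerate}
\item Let $p(\ol t)$ be selected in $\nu=C,\oll_1,p(\ol t),\oll_2$. For each
rule of $P$ for $p$ take a variant $p(\ol u)\gets C',\oll_3$ whose variables are
not global and do not occur on the path to $\nu$. The children of $\nu$ are
those of the goals $\ol t=\ol u,C,C',\oll_1,\oll_3,\oll_2$ whose constraints
are satisfiable.

\item Let $\neg A$ be selected in a node $\nu=C,\oll_1,\neg A,\oll_2$ of a
t-tree. Then $\nu$ is a leaf, or has the single child $Q,C,\oll_1,\oll_2$,
where $Q$ is a negative answer of a subsidiary tu-tree for $C,A$ and $Q\land C$
is satisfiable.

\item Let $\neg A$ be selected in such a node of a tu-tree. A constraint $D$ is
chosen which is $\false$ or an answer of a subsidiary t-tree for $C,A$. If
$\neg D\land C$ is satisfiable then $\nu$ has the single child
$\neg D,C,\oll_1,\oll_2$ (a conjunct $\neg\false$ is omitted). Otherwise $\nu$
is a leaf.

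\item An {\bf answer} of a t-tree is a constraint
$(C_{\nu_1}\lor\cdots\lor C_{\nu_n})|_V$, where $n\geq0$ and the $\nu_i$ are
successful leaves.

\item A {\bf cross-section} of a tu-tree is a set of nodes which meets the path
to each successful leaf. A constraint $Q$ with free variables in $V$ is a
{\bf negative answer} of the tree if there is a cross-section such that, for
each node $\nu$ in it,
\[
Q\land C_\nu\quad\text{implies}\quad D_1\lor\cdots\lor D_m
\]
for some $m\geq0$, where each $D_i$ is an answer of a t-tree, subsidiary at
$\nu$, for a goal $C_\nu,H_i$ with $H_i\in\Gamma_\nu$. These t-trees are called
{\bf restarts}.
\end{enumerate}
\end{df}

When no history is mentioned it is empty. A tu-tree is {\bf plain} if
$D=\false$ is always chosen in condition 3. A {\bf selection rule} $\R$ chooses
the selected literal of a node as a function of the path to that node. A tree
is {\bf via} $\R$ if it and all the trees on which it depends obey $\R$.

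The semantics of \cite[Def.~4.2]{DM09} is the special case in which every tree
has the empty history and $m=0$ throughout condition 5. We call such trees and
their (negative) answers {\bf basic}. Condition 5 then says that $Q$ implies
each $\neg(C_\nu|_V)$. When there are finitely many $C_\nu$, \cite{DM09} takes
only the weakest such $Q$, the conjunction of the $\neg(C_\nu|_V)$. We keep
this convention for basic trees. Either way, a constraint which satisfies
condition 5 with $m=0$ implies a basic negative answer.

\begin{example}
We formalize the argument of Example \ref{ex:intro}. The plain tu-tree for $b$
under $\{q\}$ has successful leaves $\nu_0,\nu_1,\ldots$, where $C_{\nu_n}$
implies $E(n)$. A t-tree of rank 0 for $C_{\nu_n},q$ has, through the rule
$q\gets b$, an answer equivalent to $C_{\nu_n}\land E(n)$. With one restart at
each leaf, $\true$ is a negative answer of the tu-tree, at rank 1. So the
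branch $q;\ \neg b;\ \true$ gives the answer $\true$ for $q$, at rank 2. The
negative answer does not claim that $b$ is always false. It claims that $b$ is
false in each model where $q$ is not true.
\end{example}

\subsection{Soundness}

The first lemma relates the branches of a tree to ground derivations, in both
directions. Its proof is in the Appendix.

\begin{lemma}{Branches}\label{lem:branch}
Consider a t-tree or a tu-tree for $G=C_0,\oll$, under any history.

1.\ \ Let $(M,v)$ be a solution of $C_0$ under which $\oll$ denotes $H$, and
let $N$ be an $M$-residue of $H$. There are a node $\nu$ and a solution
$(M,v')$ of $C_\nu$ such that
\begin{itemize}
\item $v'$ agrees with $v$ on the global variables, and gives named values to
the variables of the rule variants used on the path to $\nu$,
\item each atom of $\Neg(\nu)$ denotes a member of $N$,
\item $\nu$ is successful, or $\nu$ is {\bf blocked}, which means that a
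negative literal is selected in it and $(M,v')$ satisfies the constraint of no
child.
\end{itemize}

2.\ \ Let $P$ be safe, let $\nu$ contain no positive literal, and let $(M,v)$
be a solution of $C_\nu$. Then $v$ gives named values to the variables of the
positive literals of $G$ and of the rule variants used on the path to $\nu$.

3.\ \ If, in addition to the assumptions of 2, $\nu$ is successful and $\oll$
denotes $H$, then the atoms of $\Neg(\nu)$ denote ground atoms, and these form
an $M$-residue of $H$.
\end{lemma}

The next lemma makes the informal reading of histories precise. It is proved in
the Appendix by induction on the rank.

\begin{lemma}{Soundness}\label{lem:sound}
Let $P$ be safe, and consider a tree for $C_0,\oll$ under $\Gamma$. Let $M$ be
a model and $v$ a valuation giving named values to the global variables. Assume
that no member of $\Gamma$ denotes a body true in $M$, and let $\oll$
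denote~$H$.

1.\ \ If $(M,v)$ satisfies an answer of the t-tree then $H$ is true in $M$.

2.\ \ If $(M,v)$ satisfies $C_0$ and a negative answer of the tu-tree then $H$
is false in $M$.
\end{lemma}

For the empty history this gives:

\begin{theorem}{Soundness}\label{th:sound}
Let $(P,\T)$ be safe and let $\theta$ be a grounding substitution for a goal
$G=C_0,\oll$. If $D$ is an answer of a t-tree for $G$ then $\oll\theta$ is true
in each model of $D\theta$. If $Q$ is a negative answer of a tu-tree for $G$
then $\oll\theta$ is false in each model of $(Q\land C_0)\theta$.
\end{theorem}

\subsection{Completeness}

The completeness proof of \cite{DM09} describes each stage $W^\alpha_M$ by
constraints. In Example \ref{ex:intro} this is impossible already for
$\alpha=1$, so we use another induction. We first show that whenever a finite
disjunction of ground bodies holds in all models of a constraint, it has a
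well-founded justification, made of certificates. Then we turn certificates
into trees.

\subsubsection{Certificates}

Below, $\Delta$ stands for a finite set of ground bodies and $K$ for a closed
constraint.

\begin{df}{Certificate}\label{def:cert}
Let $\alpha$ be a countable ordinal. A {\bf certificate} of height $\alpha$ for
$\Delta$ is a triple $(K,H,N)$ with $H\in\Delta$ such that, for each model $M$
of $K$,
\begin{enumerate}
\item[(a)] $N$ is an $M$-residue of $H$, and
\item[(b)] for each $B\in N$ and each $M$-residue $N'$ of $B$, the model $M$ is
covered by a certificate of height less than $\alpha$ for $\Delta\cup N'$.
\end{enumerate}
Here $N$ is a finite set of ground atoms, and a certificate $(K,H,N)$ is said
to {\bf cover} the models of $K$.
\end{df}

Keeping $\Delta$ in (b), rather than passing to $N'$ alone, is what corresponds
to restarts.

\begin{lemma}{Existence of certificates}\label{lem:cert}
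If in each model of $K$ some member of $\Delta$ is true, then each model of $K$
is covered by a certificate for~$\Delta$.
\end{lemma}

\begin{proof}
Call a pair $(K,\Delta)$ \emph{good} if each model of $K$ is covered by a
certificate for $\Delta$, and \emph{bad} otherwise. For a good pair finitely
many certificates suffice, by compactness. In a bad pair $K$ is satisfiable.

Let $(K,\Delta)$ be bad, and let $d$ be a derivation of some $H\in\Delta$, with
condition $c$ and residue $N$. We claim that
\begin{enumerate}
\item[(i)] $(K\land\neg c,\ \Delta)$ is bad, or
\item[(ii)] $(K\land c',\ \Delta\cup N')$ is bad for some derivation of a
member of $N$, with condition $c'$ and residue $N'$.
\end{enumerate}
Suppose that all these pairs are good. There are countably many pairs in (ii),
and each needs finitely many certificates. Let $\alpha$ be a countable ordinal
above all their heights. Then $(K\land c,H,N)$ is a certificate of height
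$\alpha$ for $\Delta$. Together with the certificates for the pair in (i) it
covers all models of $K$. This contradiction proves the claim.

Assume now that the pair $(K,\Delta)$ of the lemma is bad. Let $d_0,d_1,\ldots$
list all derivations of ground bodies, each infinitely often. We define bad
pairs $(K_i,\Delta_i)$, beginning with $(K_0,\Delta_0)=(K,\Delta)$. If $d_i$ is
a derivation of a member of $\Delta_i$, the next pair is one provided by the
claim. Otherwise it equals $(K_i,\Delta_i)$. Each $K_i$ is satisfiable and is
implied by $K_{i+1}$. By compactness some model $M$ satisfies all the $K_i$.
The set $\Delta_\infty=\bigcup_i\Delta_i$ has the following property.
\begin{quote}
$(*)$\ \ Each $M$-residue of a member of $\Delta_\infty$ contains an atom $B$
which has an $M$-residue $N'\subseteq\Delta_\infty$.
\end{quote}
Indeed, a derivation giving that residue, with a condition true in $M$, is
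treated at some step. Alternative (i) cannot have been taken there. So (ii) was
taken, and then $c'$ holds in $M$ and $N'\subseteq\Delta_\infty$.

We show by induction on $\alpha$ that no atom in $\Delta_\infty$ belongs to
$W_M^\alpha$. The cases of zero and of limit ordinals are trivial. Suppose that
an atom in $\Delta_\infty$ belongs to $W_M^{\alpha+1}$. By (\ref{eq:t}) it has
an $M$-residue $N$ with $\neg N\subseteq W^\alpha_M$. Take $B\in N$ and $N'$ as
in $(*)$. As $\neg B\in W^\alpha_M\subseteq W^{\alpha+1}_M$, the set $N'$ meets
$W^\alpha_M$ by (\ref{eq:f}). This contradicts the inductive assumption.

So no atom in $\Delta_\infty$ is true in $M$. By (\ref{eq:res}), the atoms $B$
of $(*)$ are not false in $M$. By (\ref{eq:res}) again, no member of
$\Delta_\infty$ is true in $M$. But $M\models K$ and
$\Delta\subseteq\Delta_\infty$, contrary to the assumption of the lemma.
\end{proof}

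\subsubsection{Completeness theorem}

For a history $\Gamma$, the constraint
\[
[\Delta\subseteq\Gamma]\ =\
\bigwedge_{H'\in\Delta}\ \bigvee_{H\in\Gamma}H\doteq H'
\]
says that each member of $\Delta$ is denoted by a member of $\Gamma$.

\begin{lemma}{Lifting}\label{lem:lift}
Let $P$ be safe, and let $(K_j,H_j,N_j)$, $j=1,\ldots,n$, be certificates for
$\Delta$ of heights at most $\alpha$. For any goal $G=C_0,\oll$, history
$\Gamma$ and selection rule $\R$, there is a t-tree of rank $2\alpha+1$ for $G$
under $\Gamma$, via $\R$, with an answer implied by
\[
C_0\ \land\ [\Delta\subseteq\Gamma\cup\{\oll\}]\ \land\
\bigvee_{j}\,(K_j\land\oll\doteq H_j).
\]
\end{lemma}

The t-tree needs to refute only the finitely many atoms of the sets $N_j$. This
can be expressed by one constraint, even if a negative literal is selected
before its arguments are known. The tu-trees are plain, and all restarts take
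place at their successful leaves, where the arguments are known. This is why
the selection rule does not matter. The Appendix gives the proof.

We can now prove the main result.

\begin{theorem}{Completeness}\label{th:complete}
Let $(P,\T)$ be a safe hybrid program over arbitrary countable alphabets,
$G=C_0,\oll$ any goal, and $\R$ any selection rule.

1.\ \ Let $\theta$ be a grounding substitution for $G$, and assume that
$\oll\theta$ is true in each model of a closed constraint $K$. Then some t-tree
for $G$ via $\R$ has an answer $D$ such that $K\land C_0\theta$ implies
$D\theta$.

2.\ \ Let $Q$ be a constraint whose free variables are free in $G$, such that
the goal $Q,G$ is safe. Assume that, for each grounding substitution $\theta$
for $G$, the body $\oll\theta$ is false in each model of $(Q\land C_0)\theta$.
Then $Q$ is a negative answer of the plain tu-tree for $G$ via $\R$, at some
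countable rank.
\end{theorem}

\begin{proof}
1.\ By Lemma \ref{lem:cert} and compactness, finitely many certificates for
$\Delta=\{\oll\theta\}$ cover all models of $K$. Apply Lemma \ref{lem:lift} to
them, with $\Gamma=\emptyset$. The resulting answer $D$ is implied by
$C_0\land K\land\oll\doteq\oll\theta$. Now apply $\theta$.

2.\ Take all the successful leaves as the cross-section. Let $\nu$ be one of
them and $(M,v)$ a solution of $Q\land C_\nu$. By Lemma \ref{lem:branch}.2 and
safeness of $Q,G$, the free variables of $G$ have named values. Let $\theta$ be
the corresponding grounding substitution. By Lemma \ref{lem:branch}.3, the
atoms of $\Gamma_\nu=\Neg(\nu)$ denote the members of the residue $N$ of a
derivation of $\oll\theta$ whose condition $c$ holds in $M$.

Put $K=(Q\land C_0)\theta\land c$. In each model of $K$ the body $\oll\theta$
is false, so by (\ref{eq:res}) some member of $N$ is true. As $M\models K$,
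Lemma \ref{lem:cert} gives a certificate $(K',B,N')$ for the set $N$ which
covers $M$. Let $A\in\Gamma_\nu$ denote $B$. Apply Lemma \ref{lem:lift} to this
certificate, the goal $C_\nu,A$ and the history $\Gamma_\nu$. We obtain a
t-tree with an answer satisfied by $(M,v)$.

By compactness, $Q\land C_\nu$ implies the disjunction of finitely many answers
obtained in this way. The tu-tree has countably many leaves, so some countable
ordinal exceeds the ranks of all the t-trees used. At that rank $Q$ is a
negative answer.
\end{proof}

The safeness assumption of part 2 holds for every $Q$ when $G$ is safe. It
holds for every $G$ when $Q$ equates the variables of $G$ with ground terms.
Combining this with guarding and Theorem \ref{th:sound}, we can drop all three
restrictions of the completeness theorem of \cite{DM09}.\footnote{In
\cite{DM09} the constraint $C_0\theta$ is only required to be satisfiable.
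Since every answer of a t-tree implies $C_0$, the conclusion
$\T\models D\theta$ needs $\T\models C_0\theta$. For negative answers
Theorem \ref{th:complete} needs no condition on $C_0\theta$.}

\begin{corollary}{Arbitrary programs}\label{cor:all}
Let $(P,\T)$ be any hybrid program over countable alphabets, $G=C_0,\oll$ any
goal, with free variables $\ol x$, and $\R$ any selection rule. Consider trees
via $\R$ for the program $(P^h,\T)$. Let $\theta$ be a grounding substitution
for $G$ with $\T\models C_0\theta$.

1.\ \ $(P,\T)\wf\oll\theta$ iff some t-tree for $G$ has an answer $D$ with
$\T\models D\theta$.

2.\ \ $(P,\T)\wf\neg\oll\theta$ iff some tu-tree for $G$ has a negative answer
$Q$ with $\T\models Q\theta$.
\end{corollary}

\begin{proof}
$P^h$ is safe and gives $\oll\theta$ the same truth values as $P$. Use
Theorem \ref{th:sound} in one direction, and Theorem \ref{th:complete} with
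$K=\true$ and $Q=(\ol x=\ol x\theta)$ in the other.
\end{proof}

The same two theorems deal with infinitely many instances at once. Let $Q$ be
any constraint with free variables among $\ol x$. Then $Q\land C_0$ is
sufficient for falsity of $\oll$, for all ground instances, iff $Q$ is a
negative answer for the safe goal $C_0,h(\ol x),\oll$. It is sufficient for
truth of $\oll$ iff $Q$ is a negative answer for each goal $C_0,h(\ol x),L'$,
where $L'$ is the complement of a literal of $\oll$.

\subsection{Ranks}

Over a finite universe finite ranks are enough. In general no countable bound
is possible, even when the query becomes true at the second stage in every
model. Let $\F=\{0,s\}$, and let $P_0$ consist of the two rules for $\nat$ and
of
\[
q\gets\nat(x),\neg a(x)\qquad a(x)\gets E(x),\nat(x)\qquad a(x)\gets a(s(x)).
\]
The program is safe and stratified. Put $e(M)=\{n\mid M\models E(n)\}$. The
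atom $a(n)$ is true iff $e(M)$ has an element $m\geq n$. If $e(M)$ is finite
then $q\in W^2_M$.

\begin{theorem}{Unbounded ranks}\label{th:ranks}
For each countable ordinal $\alpha$ there is a theory $\T$ such that
$(P_0,\T)\wf q$, but no t-tree of rank at most $\alpha$ for $q$ has an answer
$D$ with $\T\models D$.
\end{theorem}

\begin{proof}
View sets of natural numbers as points of the Cantor space $2^\omega$. Let
$Y^{(\beta)}$ be the $\beta$-th Cantor--Bendixson derivative of $Y$. It is
monotone in $Y$, commutes with finite unions of closed sets, and satisfies
$U^{(\beta)}=U\cap Y^{(\beta)}$ for $U$ open in $Y$.

A nonempty countable metrizable space without isolated points is homeomorphic
to $\mathbb Q$, and $\mathbb Q$ contains a copy of each countable metrizable
space \cite[7.12]{Kec95}. The finite sets form a space of the first kind. So
they include a copy $X$ of the compact ordinal space $\omega^\alpha+1$, and
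$X^{(\alpha)}\neq\emptyset$. Let $\T$ consist of CET and of all Boolean
combinations of the atoms $E(n)$ which hold at each point of $X$. As $X$ is
closed, the sets $e(M)$ for models $M$ are exactly the points of $X$. Hence
$(P_0,\T)\wf q$.

For a constraint $C$ let $\pi(C)$ be the set of all $e(M)$ such that $(M,v)$ is
a solution of $C$ for some $v$. It is closed, by compactness. We prove by
induction on $k$:
\begin{quote}
If $D$ is an answer of a t-tree of rank $k$ for a goal $C,q$ under a subset of
$\{q\}$, then $\pi(D)^{(k)}=\emptyset$.
\end{quote}
The theorem follows, since $\T\models D$ implies $\pi(D)=X$.

It is enough to treat $Y=\pi(C_\nu)$ for one successful leaf $\nu$. The
constraint $C_\nu$ implies $x=n$ for some $n$, where $x$ is the variable of the
rule for $q$. It also implies $Q\land C'$, where $Q$ is a negative answer of a
tu-tree of some rank $\beta<k$ for $C',a(x)$. This tu-tree contains no negative
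literal, so the inductive assumption applies to all its restarts.

Fix $m\geq n$ and a solution $(M,v)$ of $C_\nu\land E(m)$. Then $\emptyset$ is
an $M$-residue of $a(n)$. By Lemma \ref{lem:branch}.1, some $(M,v')$ satisfies
$Q$ and the constraint of a successful leaf of the tu-tree. It therefore
satisfies the constraint of a node of the cross-section, and so an answer $D'$
of a restart. By compactness, applied to the existential closures of these
answers, $\pi(C_\nu\land E(m))$ is contained in a finite union of sets
$\pi(D')$. Thus its $\beta$-th derivative is empty. But this set is
$\{y\in Y\mid m\in y\}$, which is open in $Y$. So no point of $Y^{(\beta)}$
contains any $m\geq n$. Hence $Y^{(\beta)}$ is finite, and
$Y^{(k)}\subseteq Y^{(\beta+1)}=\emptyset$.
\end{proof}

\section{Reasoning without restarts}\label{sec:basic}

This section concerns basic trees, that is, the unmodified semantics of
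\cite{DM09}.

\subsection{Completeness for tame programs}

\begin{df}{Tame programs, cautious rules}
A hybrid program is {\bf tame} if at least one of the following holds.
\begin{enumerate}
\item[(T1)] The ground instances of the constraints of its rules fall into
finitely many equivalence classes.
\item[(T2)] For each ground atom, its derivations have finitely many residues
and finitely many conditions up to equivalence.
\end{enumerate}
A selection rule is {\bf cautious} if, in a goal with constraint $C$ which
contains a positive literal, it selects $\neg A$ only when $C\land A\doteq B$
is satisfiable for just finitely many ground atoms $B$.
\end{df}

A selection rule which prefers positive literals is cautious. Over a finite
Herbrand universe every selection rule is cautious, and every finite program
satisfies both (T1) and (T2). Condition (T1) also holds for any finite program
over a complete theory. Condition (T2) can hold regardless of the theory. An
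example is the infinite game
\[
\begin{array}{l}
w(x)\gets m(x,y),\neg w(y)\\
m(s(x),x)\gets\nat(x)\qquad\quad m(x,s(x))\gets E(x),\nat(x),
\end{array}
\]
in which each ground atom has finitely many derivations. Guarding preserves
both conditions.

Let $\lambda=\omega$ if (T2) holds, and $\lambda=\omega_1$ if only (T1) holds.
In both cases:
\begin{quote}
$(\dagger)$\ \ $W_M=\bigcup_{\alpha<\lambda}W^\alpha_M$. For each ground
literal $L$ and $\alpha<\lambda$, there is a closed constraint $[L]_\alpha$
which holds in $M$ iff $L\in W^\alpha_M$.
\end{quote}
Under (T1), the program $P/M$ is determined by the truth values of finitely
many closed constraints, so any property of it is expressed by a Boolean
combination of them. Under (T2), the right-hand sides of (\ref{eq:t}) and
(\ref{eq:f}) are finite combinations of conditions and of statements
$L\in W^\alpha_M$, the latter occurring positively. This gives $[L]_n$ by
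induction on $n$, and shows that $W_M^{\omega+1}=W_M^\omega$.

By $(\dagger)$ and Section \ref{sec:wfs}, for each ground body $H$ and
$\alpha<\lambda$ there are closed constraints $t_\alpha(H)$ and $f_\alpha(H)$
which express that $H$ is $\alpha$-true and $\alpha$-false, respectively. The
following lemma is proved in the Appendix.

\begin{lemma}{Basic trees}\label{lem:basic}
Let $(P,\T)$ be safe and tame, $\R$ cautious, and $\alpha<\lambda$. Let
$G=C_0,\oll$ be a goal which is safe or whose body is a single atom, and let
$S$ be a finite set of ground bodies. There are a basic t-tree and a basic
tu-tree of rank $\alpha$ for $G$, via $\R$, with an answer and a negative
answer implied, respectively, by
\[
D_0=C_0\land\bigvee_{H\in S}\bigl(\oll\doteq H\land t_\alpha(H)\bigr)
\quad\text{and}\quad
Q_0=\bigvee_{H\in S}\bigl(\oll\doteq H\land f_\alpha(H)\bigr).
\]
\end{lemma}

\begin{theorem}{Completeness without restarts}\label{th:basic}
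Let $(P,\T)$ be safe and tame, $G=C_0,\oll$ a safe goal, and $\R$ a cautious
selection rule. Let $\theta$ be a grounding substitution for $G$ and $K$ a
closed constraint.

1.\ \ If $\oll\theta$ is true in each model of $K$, then some basic t-tree for
$G$ via $\R$ has an answer $D$ such that $K\land C_0\theta$ implies $D\theta$.

2.\ \ If $\oll\theta$ is false in each model of $K$, then some basic tu-tree
for $G$ via $\R$ has a negative answer $Q$ such that $K$ implies $Q\theta$.

\noindent Under (T2) the trees can be chosen of finite rank.
\end{theorem}

\begin{proof}
In case 1, by $(\dagger)$, each model of $K$ satisfies $t_\alpha(\oll\theta)$
for some $\alpha<\lambda$. These constraints get weaker as $\alpha$ grows, so
by compactness $K$ implies one of them. Apply Lemma \ref{lem:basic} with
$S=\{\oll\theta\}$. Case 2 is the same, with $f_\alpha$ in place of $t_\alpha$.
\end{proof}

For a finite program over a finite Herbrand universe, and $K=\true$, this is
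the completeness theorem of \cite{DM09}.

\subsection{Theories which require restarts}

If a condition is to be imposed on the theory alone, then (T1) is the right
one, at least for effectively given theories. We use a theorem of Andr\'eka and
N\'emeti \cite{AN78}: for finite $\F$, the graph of each partial computable
function on the Herbrand universe is defined by a finite definite program which
uses only function symbols from $\F$. Projections and complements can be
defined by stratified rules. Hence each arithmetical relation on the Herbrand
universe is defined by a finite stratified program over $\F$
(cf.\ \cite{AB90}).

\begin{theorem}{Characterization}\label{th:dichotomy}
Let $\F$ be finite and $\T$ recursively enumerable. The following are
equivalent.
\begin{enumerate}
\item[(a)] Each constraint has finitely many ground instances up to
equivalence.
\item[(b)] Statements 1 and 2 of Theorem \ref{th:basic} hold for all finite
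safe programs $P$, safe goals and cautious selection rules.
\item[(c)] Whenever $P$ is finite, safe and stratified, $A$ is a ground atom and
$(P,\T)\wf A$, some basic t-tree for $A$, of any rank and via any selection
rule, has an answer $D$ with $\T\models D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a) each finite program satisfies (T1), so (b) holds. Clearly (b) implies
(c). Assume that (a) fails for a constraint $C(\ol y)$. Let
$\ol t_0,\ol t_1,\ldots$ be an effective enumeration, without repetitions, of
the tuples of ground terms of the length of $\ol y$. The \emph{type} of a model
is the sequence of the truth values of $C(\ol t_0),C(\ol t_1),\ldots$ in it.
The set $X\subseteq2^\omega$ of all types is closed, by compactness. It is
infinite, since otherwise the $C(\ol t_n)$ would fall into finitely many
equivalence classes.

Call a binary word \emph{large} if infinitely many members of $X$ extend it.
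The empty word is large, and each large word has a large extension by one bit.
Always taking the least such bit, we obtain a sequence $z$. It belongs to $X$
and is not isolated in $X$. A word has an extension in $X$ iff the
corresponding conjunction is consistent with $\T$, which is an arithmetical
condition. A word is large iff for each $j$ it has $j$ distinct extensions of
equal length which satisfy that condition. So $z$ is arithmetical.

Take a finite stratified program without constraints in which a predicate $r$
defines $\{\ol t_n\mid z_n=1\}$. Add the rules
\[
b\gets\neg C(\ol y),r(\ol y)\qquad b\gets C(\ol y),\neg r(\ol y)\qquad
q\gets b\qquad q\gets\neg b,
\]
and let $P$ be the guarded version of the result. It is finite, safe and
stratified. The atom $b$ is false in the models of type $z$ and true in all
others. Hence $(P,\T)\wf q$.

In a basic t-tree for $q$, the subtrees below the root are basic t-trees for
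$b$ and for $\neg b$. So an answer for $q$ is equivalent to $D_1\lor D_2$,
where $D_1$ is an answer for $b$ and $D_2$ an answer for $\neg b$. Suppose
$\T\models D_1\lor D_2$. By Theorem \ref{th:sound}, $D_2$ then holds exactly in
the models of type $z$. By compactness, $D_2$ follows from the truth values
which $z$ gives to finitely many $C(\ol t_n)$. Every model with those values
has type $z$, so $z$ is isolated in $X$. This contradiction shows that (c)
fails.
\end{proof}

\section{Related Work}

The closest work is \cite{DM09}. The declarative semantics, safeness, t- and
tu-trees, cross-sections and ranks all come from there, and
Lemma \ref{lem:basic} follows the stage-by-stage plan of its completeness
proof. Combining the constraints of several derivations into a disjunction goes
back to $\mathcal{AL}$-log \cite{DLNS98}.

For normal programs without an external theory, SLS-resolution is complete for
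the well-founded semantics on non-floundering queries \cite{Prz89,Ros92}. The
constructive negation of Drabent \cite{Dra93,Dra95} removes floundering, and
obtains completeness by giving infinitely many children to a node with a
selected negative literal. Case (T1) of Theorem \ref{th:basic} is close to
these results, as only finitely many programs $P/M$ arise in it. Infinite
branching alone does not repair hybrid programs. The last paragraph of the
proof of Theorem \ref{th:dichotomy} needs only that the answers found below $b$
and $\neg b$ are correct for these literals. Constructive negation for
constraint logic programs \cite{Stu95,Fag97} is complete for a different
semantics, the three-valued completion.

Hybrid MKNF knowledge bases have a well-founded semantics with a goal-driven
procedure for the function-free, DL-safe case \cite{AKS13}, and a fixpoint
semantics with function symbols \cite{AZRL22}. There the rules consult what the
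ontology entails. Thus $p\gets E$ and $p\gets E'$ do not yield $p$ from
$E\lor E'$, and the case analysis studied here does not arise.

Restarting an earlier goal in order to recover classical reasoning is due to
Gabbay \cite{Gab85}. It also underlies Loveland's near-Horn Prolog
\cite{Lov91}, and appears as backtracking in Coquand's games \cite{Coq95}. The
chain of bad pairs in Lemma \ref{lem:cert} follows the usual model existence
argument of infinitary logic \cite{Kei71}. What we add is a restart rule for
constructive negation, together with the proof that it yields completeness for
hybrid programs.

Infinitary sequent calculi for inductive definitions are given by Brotherston
and Simpson \cite{BS11}. Van den Eede \cite{VdE26} extends them to the
non-monotone definitions of FO(ID), with soundness and completeness results,
and with cut elimination for a fragment of positive definitions. Those calculi
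prove sequents about two-valued structures. Here the well-founded models may be
partial, the rules range over the ground terms of arbitrary models, and answer
constraints are computed top-down under a prescribed selection rule.

\section{Conclusions}

We have extended the completeness theorem for hybrid rules beyond Datalog. The
results are as follows.
\begin{itemize}
\item With restarts, and after guarding, the operational semantics is sound and
complete for all hybrid programs over countable alphabets, for all goals and
all selection rules. Answers are finite constraints. No countable bound on the
ranks works for all theories, even for one stratified program.
\item Without restarts it is complete for safe tame programs, safe goals and
cautious selection rules. This includes the case treated in \cite{DM09}.
\item For a recursively enumerable theory with finitely many function symbols,
restarts can be avoided for all finite safe programs, in the sense of
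Theorem \ref{th:dichotomy}, exactly when each constraint has finitely many
inequivalent ground instances.
\end{itemize}
The completeness proofs rely on compactness, and so on admitting all
first-order models of the external theory. Restricted classes of models, which
\cite{DM09} mentions as an option, are not covered.

\appendix
\section*{Appendix}

Two facts follow directly from Definition \ref{def:op} and are used without
mention. The constraint of a node implies those of its ancestors. Each free
variable on a path is global or belongs to a rule variant used on that path,
because (negative) answers of subsidiary trees bring no new free variables.

\paragraph{Proof of Lemma \ref{lem:branch}.}
1.\ Fix a derivation of $H$ with residue $N$ whose condition holds in $M$. We
descend from the root, keeping a node $\nu$, a solution $(M,v')$ of $C_\nu$,
and a forest of subtrees of the derivation whose roots are denoted by the rule
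literals of $\nu$. Initially $v'=v$ and the forest is the whole derivation.

Suppose that an atom is selected in $\nu$. The corresponding root is assigned a
ground instance of a rule $R$, with a constraint true in $M$. Give the
variables of the variant of $R$ taken at $\nu$ the values of the ground terms
of this instance. No global variable and no variable on the path is affected.
The new valuation satisfies the constraint of the derived goal, which is
therefore a child of $\nu$. We move to it and delete the root from the forest.

Suppose that $\neg A$ is selected. Then $A$ denotes a member of $N$. If $\nu$
is blocked we stop. Otherwise we move to its child and delete the corresponding
root. The forest shrinks at each step, so we reach a blocked node or a
successful one.

2.\ Each occurrence of a positive literal on the path is selected before $\nu$.
We go through these selections from the last to the first, and show that the
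variables of the selected atom and of the variant used have named values. Let
$p(\ol t)$ be resolved with $p(\ol u)\gets C',\oll_3$. The positive literals of
$\oll_3$ are selected later, so their variables have named values. As the rule
is safe and $(M,v)$ satisfies $C'$, so do all its free variables. As $(M,v)$
satisfies $\ol t=\ol u$, the values of $\ol t$ are named. By freeness, so are
the values of the variables of $\ol t$.

3.\ By part 2, $v$ determines a ground instance of each variant used on the
path. Its constraint holds in $M$. Its head is the ground atom denoted by the
selected atom, because distinct ground terms have distinct values. These
instances form a derivation of $H$. As $\nu$ is successful, every negative
literal on the path has been selected. So the residue consists exactly of the
atoms denoted by the members of $\Neg(\nu)$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:sound}.}
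Assume both statements for trees of lower rank.

1.\ Suppose that $H$ is not true in $M$. After changing $v$ outside the global
variables, we may assume that $(M,v)$ satisfies $C_\nu$ for a successful leaf
$\nu$. By Lemma \ref{lem:branch}.2--3, all free variables on the path to $\nu$
have named values, and the atoms of $\Neg(\nu)$ denote the members of an
$M$-residue $N$ of $H$.

Let $\neg A$ be selected in a node $\mu$ of the path, and let $Q$ be the
negative answer used there. Then $(M,v)$ satisfies $C_\mu$ and $Q$. The global
variables of the subsidiary tree have named values. No member of
$\Gamma_\mu=\Gamma\cup\{\oll\}$ denotes a true body, by our supposition. By the
inductive assumption, $A$ denotes a false atom. Thus all members of $N$ are
false, and $H$ is true by (\ref{eq:res}), a contradiction.

2.\ Let $Q$ be the negative answer, and suppose that $H$ is not false in $M$.
By (\ref{eq:res}), $H$ has an $M$-residue $N$ with no true member. Take $\nu$
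and $v'$ from Lemma \ref{lem:branch}.1. For each node $\mu$ of the path to
$\nu$, every member of $\Gamma_\mu$ denotes under $v'$ a body which is not
true. The global variables of the trees subsidiary at $\mu$ have named values.
So, by the inductive assumption, $(M,v')$ satisfies no answer of a t-tree
subsidiary at $\mu$ for a goal $C_\mu,H'$ with $H'\in\Gamma_\mu$.

In particular, if $\neg A$ is selected in $\nu$ then $A\in\Gamma_\nu$, and
$(M,v')$ satisfies $\neg D$ for the constraint $D$ chosen at $\nu$. So $\nu$ is
not blocked, and hence it is successful. The path to $\nu$ thus contains a node
$\mu$ of the cross-section. As $(M,v')$ satisfies $Q\land C_\mu$, it satisfies
an answer of a restart at $\mu$. This contradicts the previous paragraph.
\hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:lift}.}
We use induction on $\alpha$. Notice that $\beta<\alpha$ implies
$2\beta+1<2\alpha$. Let $\Gamma'=\Gamma\cup\{\oll\}$, and for an atom $A$ let
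\[
Q_A\ =\ [\Delta\subseteq\Gamma']\ \land\
\bigvee_j\ \bigvee_{B\in N_j}(K_j\land A\doteq B).
\]

We first show that, for any constraint $C$, $Q_A$ is a negative answer of the
plain tu-tree of rank $2\alpha$ for $C,A$ under $\Gamma'$, via $\R$. The free
variables of $Q_A$ are global in that tree. Take all its successful leaves as
the cross-section. Let $\nu$ be one of them and $(M,v)$ a solution of
$Q_A\land C_\nu$. For some $j$ we have $M\models K_j$, and $A$ denotes an atom
$B\in N_j$. By Lemma \ref{lem:branch}.3, the atoms of $\Neg(\nu)$ denote the
members of an $M$-residue $N'$ of $B$. By Definition \ref{def:cert}(b), $M$ is
covered by a certificate $(K',H',N'')$ for $\Delta\cup N'$ of some height
$\beta<\alpha$.

Since $\Gamma_\nu=\Gamma'\cup\Neg(\nu)$, the pair $(M,v)$ satisfies
$[\Delta\cup N'\subseteq\Gamma_\nu]$. In particular some $H\in\Gamma_\nu$
denotes $H'$. Apply the inductive assumption to the certificate $(K',H',N'')$,
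the goal $C_\nu,H$ and the history $\Gamma_\nu$. It gives a t-tree of rank
$2\beta+1$, admissible as a restart at $\nu$, with an answer satisfied by
$(M,v)$. By compactness, $Q_A\land C_\nu$ implies the disjunction of finitely
many such answers. So $Q_A$ is a negative answer.

Now construct a t-tree of rank $2\alpha+1$ for $G$ under $\Gamma$, via $\R$.
Whenever $\neg A$ is selected in a node with constraint $C$, use the negative
answer $Q_A$. The node is a leaf only if $Q_A\land C$ is unsatisfiable.

Let $(M,v)$ satisfy the constraint displayed in the lemma, through its $j$-th
disjunct. Then $\oll$ denotes $H_j$, and $N_j$ is an $M$-residue of $H_j$. Take
$\nu$ and $v'$ from Lemma \ref{lem:branch}.1. As the variables of $\Gamma'$ are
global, $(M,v')$ satisfies $[\Delta\subseteq\Gamma']$. If $\neg A$ is selected
in $\nu$ then $A$ denotes a member of $N_j$, so $(M,v')$ satisfies $Q_A$ and
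$\nu$ is not blocked. Hence $\nu$ is successful, and $(M,v)$ satisfies
$C_\nu|_V$, where $V$ is the set of global variables. By compactness, finitely
many successful leaves suffice for all such $(M,v)$. They form the required
answer. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:basic}.}
We use induction on $\alpha$ and build both trees top-down. If $\alpha=0$, each
node of the t-tree with a selected negative literal is a leaf, and the tu-tree
is plain.

Let $\alpha>0$, and let $\neg A$ be selected in a node $\mu$ of either tree.
Let $S_\mu$ be the set of ground atoms $B$ for which $C_\mu\land A\doteq B$ is
satisfiable. This set is finite. If $\mu$ contains a positive literal, this
holds because $\R$ is cautious. Otherwise Lemma \ref{lem:branch}.2 and the
assumption on $G$ show that $A$ denotes a ground atom under each solution of
$C_\mu$, and finiteness follows by compactness.

There is $\beta<\alpha$ such that, in every model $M$, the stages
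$W_M^{\beta+1}$ and $W_M^\alpha$ contain the same literals over $S_\mu$. For a
successor $\alpha$ take its predecessor. For a limit $\alpha$, each model of
$[L]_\alpha$ satisfies some $[L]_\beta$ with $\beta<\alpha$. By compactness one
$\beta$ serves for all models, and we take the largest over the finitely many
literals $L$ concerned.

Apply the inductive assumption to $\beta$, the goal $C_\mu,A$ and the set
$S_\mu$. We get an answer $D_\mu$ and a negative answer $Q_\mu$, both basic,
with the following property. Let $A$ denote a ground atom $B$ under a solution
$(M,v)$ of $C_\mu$. Then
\begin{equation}\label{eq:mu}
\begin{array}{rcl}
B\in W_M^\alpha&\text{implies}&(M,v)\text{ satisfies }D_\mu,\\
\neg B\in W_M^\alpha&\text{implies}&(M,v)\text{ satisfies }Q_\mu.
\end{array}
\end{equation}
In the t-tree we use $Q_\mu$ at $\mu$, giving $\mu$ a child whenever
$Q_\mu\land C_\mu$ is satisfiable. In the tu-tree we use $D_\mu$.

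Let $(M,v)$ be a solution of $D_0$. Then $\oll$ denotes a body which has an
$M$-residue $N$ with $\neg N\subseteq W_M^\alpha$. Apply
Lemma \ref{lem:branch}.1 to the t-tree. The node obtained is not blocked: for
$\alpha=0$ because $N$ is empty, and for $\alpha>0$ by (\ref{eq:mu}). So it is
successful. By compactness, $D_0$ implies an answer.

Finally, suppose that $(M,v)$ satisfies $Q_0\land C_\nu$ for a successful leaf
$\nu$ of the tu-tree. Then $\oll$ denotes an $\alpha$-false body. By
Lemma \ref{lem:branch}.3, some $\neg A$ selected in a node $\mu$ of the path is
such that $A$ denotes a member of $W_M^\alpha$. So $\alpha>0$, and $(M,v)$
satisfies $D_\mu$ by (\ref{eq:mu}). But $C_\nu$ implies $\neg D_\mu$. Hence
$Q_0\land C_\nu$ is unsatisfiable for each successful leaf $\nu$, and $Q_0$
implies a basic negative answer. \hfill$\Box$

\begin{thebibliography}{DLNS98}

\bibitem[AB90]{AB90} K.~R. Apt and H.~A. Blair. Arithmetic classification of
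perfect models of stratified programs. \emph{Fundamenta Informaticae}, 13,
1990.

\bibitem[AKS13]{AKS13} J.~J. Alferes, M.~Knorr, and T.~Swift. Query-driven
procedures for hybrid MKNF knowledge bases. \emph{ACM Transactions on
Computational Logic}, 14(2), 2013. arXiv:1007.3515.

\bibitem[AN78]{AN78} H.~Andr\'eka and I.~N\'emeti. The generalised completeness
of Horn predicate-logic as a programming language. \emph{Acta Cybernetica}, 4,
1978.

\bibitem[AZRL22]{AZRL22} M.~Alberti, R.~Zese, F.~Riguzzi, and E.~Lamma. An
iterative fixpoint semantics for MKNF hybrid knowledge bases with function
symbols. arXiv:2208.03092, 2022.

\bibitem[BS11]{BS11} J.~Brotherston and A.~Simpson. Sequent calculi for
induction and infinite descent. \emph{Journal of Logic and Computation}, 21(6),
2011.

\bibitem[Coq95]{Coq95} T.~Coquand. A semantics of evidence for classical
arithmetic. \emph{Journal of Symbolic Logic}, 60(1), 1995.

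\bibitem[DK89]{DK89} P.~M. Dung and K.~Kanchanasut. A fixpoint approach to
declarative semantics of logic programs. In \emph{North American Conference on
Logic Programming}, 1989.

\bibitem[DLNS98]{DLNS98} F.~M. Donini, M.~Lenzerini, D.~Nardi, and A.~Schaerf.
$\mathcal{AL}$-log: Integrating Datalog and description logics. \emph{Journal
of Intelligent Information Systems}, 10(3), 1998.

\bibitem[DM09]{DM09} W.~Drabent and J.~Ma\l uszy\'nski. Hybrid rules with
well-founded semantics. arXiv:0906.3815, 2009. Journal version: \emph{Knowledge
and Information Systems}, 25, 2010. References are to the arXiv version.

\bibitem[Dra93]{Dra93} W.~Drabent. SLS-resolution without floundering. In
\emph{Logic Programming and Non-monotonic Reasoning}, 1993.

\bibitem[Dra95]{Dra95} W.~Drabent. What is failure? An approach to constructive
negation. \emph{Acta Informatica}, 32(1), 1995.

\bibitem[Fag97]{Fag97} F.~Fages. Constructive negation by pruning.
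\emph{Journal of Logic Programming}, 32(2), 1997.

\bibitem[Gab85]{Gab85} D.~M. Gabbay. N-Prolog: An extension of Prolog with
hypothetical implication II. \emph{Journal of Logic Programming}, 2(4), 1985.

\bibitem[Kec95]{Kec95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem[Kei71]{Kei71} H.~J. Keisler. \emph{Model Theory for Infinitary Logic}.
North-Holland, 1971.

\bibitem[Lov91]{Lov91} D.~W. Loveland. Near-Horn Prolog and beyond.
\emph{Journal of Automated Reasoning}, 7(1), 1991.

\bibitem[Prz89]{Prz89} T.~C. Przymusinski. Every logic program has a natural
stratification and an iterated least fixed point model. In \emph{Principles of
Database Systems}, 1989.

\bibitem[Ros92]{Ros92} K.~A. Ross. A procedural semantics for well-founded
negation in logic programs. \emph{Journal of Logic Programming}, 13(1), 1992.

\bibitem[Stu95]{Stu95} P.~J. Stuckey. Negation and constraint logic
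programming. \emph{Information and Computation}, 118(1), 1995.

\bibitem[VdE26]{VdE26} R.~Van den Eede. An infinitary and a cyclic sequent
calculus for non-monotone inductive definitions. arXiv:2609.26337, 2026.

\bibitem[VRS91]{VRS91} A.~Van Gelder, K.~A. Ross, and J.~S. Schlipf. The
well-founded semantics for general logic programs. \emph{Journal of the ACM},
38(3), 1991.

\end{thebibliography}

\end{document}
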